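# Estimating unstable poles at an exponential rate from ARX models of loops started at rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order ARX models locate the unstable poles of a plant unusually well. We ask how well these poles can be located at all. Consider a stabilized single-input single-output linear Gaussian loop that starts at rest, with a white reference, and with unstable plant poles $p_j$ that are simple and not shared with the noise model. We correct the ARX polynomial by its own residuals and obtain errors of order $|p_j|^{-N}$ from $N$ samples, although all signals have bounded variance. We derive the limit distribution and prove that it is locally minimax optimal. For stable controllers, we also determine what this rate requires. It is attainable whenever the reference has infinite total energy, whereas with finite energy and an unknown noise model no estimator is consistent. With a white input disturbance of standard deviation $\sigma\le1$, the optimal rate is $\max\{|p_j|^{-N},\min(\sigma,N^{-1/2})\}$.

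## 1 Introduction

High-order autoregressive exogenous (ARX) models are fitted by least squares and approximate a large class of linear systems [1]. Galrinho, Everitt and Hjalmarsson [2] found their limit when the plant has unstable poles that the noise model does not share, as happens with sensor noise. The limit contains an all-pass factor, and the minimal cost is $J^\star=\lambda_e\prod_j|p_j|^2$, where $\lambda_e$ is the noise variance. They also observed that the unstable roots of the ARX polynomial vary much less than the others. This suggests asking for the best possible accuracy for such poles.

The results we know for stabilized loops give errors of order $N^{-1/2}$. This holds for prediction error methods with modified, stable predictors [3], and for the variance analysis in [4], where the constant stays bounded as the model order grows. Recent finite-sample bounds for non-causal impulse response models have the same order up to logarithms [5]. Exponential rates are classical for explosive autoregressions [6,7], but there the data themselves grow exponentially.

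Our starting point is the classical interpolation constraint of feedback theory [8]: in a stable loop started at rest, the transform of the plant input vanishes at the unstable poles. A related mechanism underlies Schalkwijk–Kailath coding [9,10], where the input that stabilizes a known plant reveals its initial state with exponential accuracy. Here the initial state is known and the plant is not. The transform of the input also has zeros that are purely random, so the right ones must be selected.

The paper makes three contributions. First, we correct the ARX polynomial so that its roots converge exponentially, without using the true orders, the noise model or the controller. The limit distribution is optimal even among estimators that know everything except the unstable poles. Second, for stable controllers we prove a threshold for excitation: either the exponential rate is attainable, or no estimator is consistent. The negative half is inspired by work on zeros of Gaussian power series [11,12]. Third, again for stable controllers, we find the optimal rate when an input disturbance makes the poles weakly shared.

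## 2 Problem Statement

For $t\ge1$, let
$$
y_t=G(q)u_t+H(q)e_t,\qquad u_t=r_t-K(q)y_t. \tag{1}
$$
The loop **starts at rest**: all signals are zero for $t\le0$, and all filters have zero initial conditions. The data are $(r_t,u_t,y_t)$ for $t\le N$. We assume the following.

- $G=L/F$, where $L$ and $F$ are coprime real polynomials in $q^{-1}$, $F$ is monic, and $L$ has no constant term.
- $F=F_sF_a$, with $F_s$ stable and $F_a=\prod_{j=1}^m(1-p_jq^{-1})$. Here $m\ge1$, and the $p_j$ are distinct with $|p_j|>1$.
- $H$ is rational, monic, stable and inversely stable.
- $K=K_n/K_d$, where $K_d$ is monic with no roots on the unit circle, and $\chi=FK_d+LK_n$ is stable.
- All $e_t\sim\mathcal N(0,\lambda_e)$ and $r_t\sim\mathcal N(0,\gamma_t)$ are independent, with $\lambda_e>0$. The variances $\gamma_t\ge0$ are known and bounded.

With $S=(1+KG)^{-1}=FK_d/\chi$, we have
$$
y=GSr+SHe,\qquad u=Sr-KSHe. \tag{2}
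$$
All four filters are stable, so $u$ and $y$ have bounded variance.

For a signal $x$, write $X(z)=\sum_{t\ge1}x_tz^{-t}$ and $X_N(z)=\sum_{t=1}^Nx_tz^{-t}$, with $X_N=0$ for $N\le0$. If $x$ has bounded second moments, then $X$ is almost surely analytic in $|z|>1$.

Since $\chi(p_j)\ne0$, we have $K_n(p_j)\neq0$. Thus (2) gives
$$
U(p_j)=0,\qquad 
\xi_j:=\lim_{z\to p_j}\frac{G(z)U(z)}{H(z)}=\frac{R(p_j)}{K(p_j)H(p_j)}-E(p_j), \tag{3}
$$
where $1/K$ means $K_d/K_n$. The term $-e_1/p_j$ in $\xi_j$ is independent of the other terms. Hence, almost surely, $\xi_j\ne0$ and $p_j$ is a simple zero of $U$.

Put $F_a^*=\prod_j(1-p_j^{-1}q^{-1})$ and $\Pi=F_a/F_a^*$. On the unit circle, $|\Pi|^2=\prod_j|p_j|^2$. The ARX limit found in [2] is
$$
\bar A=\frac{\Pi}{H},\qquad \bar B=G\bar A,\qquad\text{so that}\qquad \bar Ay-\bar Bu=\Pi e. \tag{4}
$$
Let $\hat A=1+\sum_{k=1}^n\hat a_kq^{-k}$ and $\hat B=\sum_{k=1}^n\hat b_kq^{-k}$ minimize $\sum_{t=1}^N\hat\varepsilon_t^2$, where $\hat\varepsilon=\hat Ay-\hat Bu$.

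We seek the best estimator of $p=(p_1,\dots,p_m)$. This vector lies in the real $m$-dimensional space
$$
\mathbb V=\{x\in\mathbb C^m:\ x_k=\bar x_j\text{ whenever }p_k=\bar p_j\}.
$$
Products, quotients and powers of vectors are taken componentwise. Estimated poles are numbered by proximity to the true ones. An estimator is set arbitrarily on the event, of vanishing probability, that its definition fails. Constants $C$ do not depend on $N$.

## 3 Exponentially Accurate Roots of the ARX Model

We begin with an elementary perturbation result.

**Proposition 1.** *Let $f_N$ be random polynomials in $z^{-1}$ that converge in probability to $f$, uniformly on a disc centered at $z_0\neq0$. Suppose that $f(z_0)=0\neq f'(z_0)$ almost surely. Let $\tilde z_N\to z_0$ in probability, and let $\hat z_N$ be a zero of $f_N$ nearest to $\tilde z_N$. Then*
$$
\hat z_N-z_0=-\frac{f_N(z_0)}{f'(z_0)+o_P(1)}.
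$$

**Proof.** By passing to subsequences, we may assume almost sure convergence. Hurwitz's theorem gives zeros of $f_N$ tending to $z_0$, so $\hat z_N\to z_0$. Moreover,
$$
0=f_N(z_0)+(\hat z_N-z_0)\int_0^1f_N'\big(z_0+s(\hat z_N-z_0)\big)\,ds,
$$
and the integral tends to $f'(z_0)$. ∎

The next lemma is of a standard type [1], and we prove the version needed here. Let $\hat\beta$ collect the $2n$ estimated coefficients, and let $\bar\beta$ collect the corresponding coefficients of (4).

**Lemma 2.** *Let $\gamma_t\equiv\lambda_r>0$, $n\to\infty$ and $n^2/N\to0$. Then $\sqrt n\,\|\hat\beta-\bar\beta\|_2\to0$ in probability. With probability tending to one, $\hat A$ has exactly $m$ roots in $|z|\ge1$, and they converge in probability to the $p_j$.*

**Proof.** Let $\varphi_t$ be the regression vector. Then $y_t=\varphi_t^T\bar\beta+(\Pi e)_t+w_t$, where the truncation error $w_t$ has standard deviation $O(\mu^{-n})$ for some $\mu>1$.

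In the stationary version of (2), $\Pi e$ is white, and $y,u$ are stable causal filterings of $(\Pi e,r)$. Hence $(\Pi e)_t$ is uncorrelated with $\varphi_t$. The transfer matrix from $(e,r)$ to $(y,u)$ has determinant $SH$, which has no zeros on the unit circle. The stationary covariance matrix of $\varphi_t$ is therefore bounded below, uniformly in $n$.

Now consider any sample covariance among $y$, $u$ and $\Pi e$ at lags at most $n$. Its mean differs from the stationary value by $O(n/N)$. Its variance is $O(1/N)$, by the Gaussian fourth-moment formula and the exponential decay of covariances.

Consequently, $N^{-1}\sum\varphi_t\varphi_t^T$ differs from the stationary matrix by $O_P(n/\sqrt N)$ in norm, and $\|N^{-1}\sum\varphi_t(\Pi e)_t\|_2=O_P(\sqrt{n/N})$. This gives
$$
\sqrt n\,\|\hat\beta-\bar\beta\|_2=O_P(n/\sqrt N+n\mu^{-n}).
$$
In particular, the coefficients converge in $\ell_1$, so $\hat A\to\bar A$ uniformly on $|z|\ge1$. Rouché's theorem gives the last claim. ∎

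Define the corrected polynomial
$$
Q_N(z)=\hat A(z)Y_N(z)-\sum_{t=1}^N\hat\varepsilon_tz^{-t}, \tag{5}
$$
and let $\hat p_j$ be the zero of $Q_N$ nearest to the $j$th unstable root of $\hat A$. In other words, the right side of the equation $\hat A(z)=0$ is replaced by the ratio of the residual transform to the output transform.

Let $P$ be the positive definite matrix with entries
$$
P_{kl}=\sum_{s\ge1}\bar p_k^{-s}p_l^{-s}=\frac1{\bar p_kp_l-1}.
$$
Let $Z$ be a Gaussian vector in $\mathbb V$, independent of $\xi$, with density proportional to $\exp(-z^*Pz/2\lambda_e)$. Thus $\mathbb EZZ^*=\lambda_eP^{-1}$.

**Theorem 3.** *Under the assumptions of Section 2, let $\gamma_t\equiv\lambda_r>0$, $n\to\infty$ and $n^2/N\to0$. Then*
$$
p^N(\hat p-p)\ \longrightarrow\ Z/\xi\qquad\text{in distribution}. \tag{6}
$$

**Proof.** For any $A,B$ with summable coefficients, let $Q[A,B]$ denote (5) formed with $A$ and the residuals $Ay-Bu$. Collecting terms gives
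$$
Q[A,B](z)=\sum_{k\ge1}z^{-k}\Big\{a_k\big[Y_N(z)-Y_{N-k}(z)\big]+b_kU_{N-k}(z)\Big\}. \tag{7}
$$

*The limit of $Q_N$.* For $|z|\ge\nu>1$ and every $k$,
$$
\big|z^{-k}[Y_N(z)-Y_{N-k}(z)]\big|\le\nu^{-N}\sum_{t\le N}|y_t|,
$$
and likewise for $u$. By Lemma 2, $Q_N-\hat BU_N\to0$, and hence $Q_N\to\bar BU$ in probability, uniformly on $|z|\ge\nu$. Since $\bar BU=\Pi\cdot GU/H$, the limit vanishes at $p_j$ with derivative $\Pi'(p_j)\xi_j\ne0$.

*The value at a pole.* By (3), $U_{N-k}(p_j)=-\sum_{t>N-k}u_tp_j^{-t}$. Therefore both
$$
p_j^{N-k}U_{N-k}(p_j)\qquad\text{and}\qquad p_j^{N-k}\big[Y_N(p_j)-Y_{N-k}(p_j)\big]
$$
have root mean square at most $C\sum_{s\ge1}|p_j|^{-s}$, uniformly in $N$ and $k$.

Subtract (7) for $(\bar A,\bar B)$ from (7) for $(\hat A,\hat B)$, set $z=p_j$, and multiply by $p_j^N$. By Cauchy–Schwarz, the terms with $k\le n$ contribute $O_P(\sqrt n)\|\hat\beta-\bar\beta\|_2=o_P(1)$. The remaining terms contribute $O_P(\mu^{-n})$. Using (4) and $\bar A(p_j)=0$, we obtain
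$$
p_j^NQ_N(p_j)=-\sum_{t=1}^Np_j^{N-t}(\Pi e)_t+o_P(1).
$$
Proposition 1 now yields
$$
p^N(\hat p-p)=Z_N/\xi+o_P(1),\qquad Z_{N,j}:=\frac1{\Pi'(p_j)}\sum_{t=1}^Np_j^{N-t}(\Pi e)_t. \tag{8}
$$

*The law of $Z_N$.* We have $Z_{N,j}=(\psi_j(q)e)_{N+1}$, where
$$
\psi_j(z)=\frac{\Pi(z)}{\Pi'(p_j)(z-p_j)}.
$$
This function is strictly proper, with simple poles at the points $1/\bar p_k$. Its impulse response is therefore $\sum_kc_{jk}\bar p_k^{-s}$ for $s\ge1$. Also, $\psi_j(p_l)$ equals one if $l=j$ and zero otherwise. This says that $(c_{jk})P=I$, so
$$
Z_N=P^{-1}\eta_N,\qquad \eta_{N,k}=\sum_{t=1}^N\bar p_k^{\,t-N-1}e_t. \tag{9}
$$
For $x\in\mathbb V$, the real Gaussian variable $Z_N^*Px=\eta_N^*x$ has variance tending to $\lambda_ex^*Px$. Hence $Z_N\to Z$ in distribution.

Up to exponentially small terms, $\xi$ depends only on times $t\le N/2$, and $\eta_N$ only on times $t>N/2$. They are thus asymptotically independent, and (6) follows. ∎

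**Corollary 4.** *In Theorem 3 with $m=1$, the limit is a centered Cauchy distribution with scale*
$$
(p^2-1)\left(1+\frac{\lambda_r}{\lambda_eK(p)^2H(p)^2}\right)^{-1/2}. \tag{10}
$$

**Proof.** The independent centered Gaussian variables $Z$ and $\xi$ have variances $\lambda_e(p^2-1)$ and $[\lambda_e+\lambda_r/(K(p)H(p))^2]/(p^2-1)$. ∎

For an explosive Gaussian first-order autoregression started at zero, least squares has the same normalization and Cauchy scale $p^2-1$ [6]. The stabilized loop thus reveals its pole at least as accurately as the exploding autoregression does.

To prove optimality, we use the local asymptotic minimax theorem for mixed normal experiments [13], [14, Sec. 6.6]. Suppose that, under $\delta=0$, the log-likelihood ratios of a local parameter $\delta$ equal
$$
\delta^TT_N-\tfrac12\delta^TI_N\delta+o_P(1)
$$
along bounded sequences of $\delta$. Suppose also that $(T_N,I_N)$ converges in distribution to $(I^{1/2}\zeta,I)$, with $I$ almost surely positive definite and $\zeta$ standard normal and independent of $I$. Let $\ell\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Then the local asymptotic minimax risk is at least $\mathbb E\ell(I^{-1/2}\zeta)$. By Le Cam's third lemma, an estimator of $\delta$ equal to $I_N^{-1}T_N+o_P(1)$ attains this bound.

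For $\theta\in\mathbb V$ near $p$, let $G_\theta$ be the plant with unstable poles $\theta$ and with $L,F_s$ unchanged.

**Theorem 5.** *Under the assumptions of Section 2, let $L,F_s,H,K,\lambda_e$ be known, and put $\theta=p+p^{-N}\delta$ for $\delta\in\mathbb V$. For every loss $\ell$ as above and every sequence of estimators $\hat\theta_N$,*
$$
\lim_{c\to\infty}\liminf_{N\to\infty}\ \sup_{\|\delta\|\le c}\mathbb E_\theta\,\ell\big(p^N(\hat\theta_N-\theta)\big)\ \ge\ \mathbb E\,\ell(Z/\xi).
$$
*Under the conditions of Theorem 3, the estimator $\hat p$ attains equality.*

**Proof.** The reference and the controller do not depend on $\theta$. The log-likelihood ratio of $\theta$ to $p$ is therefore
$$
\lambda_e^{-1}\sum_{t=1}^N\big(e_t\Delta_t-\tfrac12\Delta_t^2\big),\qquad \Delta=H^{-1}(G_\theta-G)u.
$$
By (3), the transform of $\Delta$ has no poles in $|z|>1$ except possibly the $\theta_j$. Put $p_{\min}=\min_j|p_j|$, and move the inversion contour to $|z|=\nu$, where $1<\nu<p_{\min}$. On this circle, $G_\theta-G=O(p_{\min}^{-N})$. Almost surely, and uniformly for bounded $\delta$,
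$$
\Delta_t=\sum_j\operatorname{Res}_{\theta_j}(G_\theta/H)\,U(\theta_j)\,\theta_j^{t-1}+O(\nu^tp_{\min}^{-N}).
$$
Expanding $U$ at $p_j$ shows that the $j$th term equals
$$
\xi_j\delta_jp_j^{t-N-1}\big(1+O(Np_{\min}^{-N})\big),\qquad t\le N.
$$
The errors are exponentially small in $\ell_2$ norm on $1\le t\le N$, whereas $\sum_{t\le N}e_t^2=O(N)$. With $x=\xi\delta$, equation (9) shows that the log-likelihood ratio is
$$
\lambda_e^{-1}\big(Z_N^*Px-\tfrac12x^*Px\big)+o(1).
$$
Truncating the series in (3) at $N$ turns $\xi$ into a statistic and changes this expression by $o_P(1)$.

This is the required expansion, with information form $\lambda_e^{-1}(\xi\delta)^*P(\xi\delta)$. The form is positive definite, and the joint convergence was shown in Theorem 3. The quadratic is maximized at $\delta=Z_N/\xi$. The lower bound follows, and (8) gives attainment. ∎

## 4 Practical Aspects

Theorem 3 uses a persistent reference and an exactly known plant input. We now relax each condition. **Throughout this section, $K$ is stable.** The zeros of $S$ in $|z|\ge1$ are then exactly the $p_j$.

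To cover both cases, replace the plant equation by
$$
y_t=G(q)(u_t+\sigma d_t)+H(q)e_t. \tag{11}
$$
Here $d_t$, $t\ge1$, is unmeasured standard Gaussian white noise, independent of $(e,r)$. The level $\sigma\in[0,1]$ may depend on $N$.

A correlation estimate provides the preliminary roots. With $\Gamma_N=\sum_{t=1}^N\gamma_t$, set
$$
\hat S(z)=\sum_{0\le k\le\Gamma_N^{1/4}}\hat s_kz^{-k},\qquad \hat s_k=\frac1{\Gamma_N}\sum_{t=1}^Nu_tr_{t-k}.
$$
Let $\tilde p_j$ be the zeros of $\hat S$ in $|z|\ge1$, and let $\check p_j$ be the zero of $U_N$ nearest to $\tilde p_j$.

**Lemma 6.** *If $\Gamma_N\to\infty$, then $\hat S$ has exactly $m$ zeros in $|z|\ge1$ with probability tending to one, and $\tilde p_j-p_j=O_P(\Gamma_N^{-1/2})$.*

**Proof.** Let $s_k$ be the impulse response of $S$, with $s_k=0$ for $k<0$ and $\gamma_t=0$ for $t\le0$. Then $\mathbb Eu_tr_{t-k}=s_k\gamma_{t-k}$, so the bias of $\hat s_k$ is at most $Ck|s_k|/\Gamma_N$. The Gaussian fourth-moment formula gives
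$$
\Gamma_N^2\operatorname{Var}\hat s_k=\sum_t\gamma_{t-k}\mathbb Eu_t^2+\sum_{t,t'}s_{t-t'+k}\,s_{t'-t+k}\,\gamma_{t-k}\gamma_{t'-k}\le C\Gamma_N.
$$
Thus $\mathbb E|\hat s_k-s_k|\le C\Gamma_N^{-1/2}$, uniformly in $k$ and $\sigma$. It follows that $\hat S\to S$ in probability, uniformly on $|z|\ge1$, and that $\hat S(p_j)=O_P(\Gamma_N^{-1/2})$. Apply Rouché's theorem and Proposition 1. ∎

### 4.1 The Energy of the Reference

**Theorem 7.** *Under the assumptions of Section 2, let $K$ be stable and $\sigma=0$.*

*(a) If $\sum_t\gamma_t=\infty$, then $\check p_j-p_j=O_P(|p_j|^{-N})$ for every $j$.*

*(b) If $\sum_t\gamma_t<\infty$, let $\mathcal O\subset\mathbb V$ be any sufficiently small open ball around $p$. There are noise models $H_\theta$ and variances $\lambda_\theta$, equal to $H$ and $\lambda_e$ at $\theta=p$, such that the systems $(G_\theta,H_\theta,\lambda_\theta)$, $\theta\in\mathcal O$, satisfy the assumptions with the same $K$ and have the following property. Every sequence of estimators of $\theta$ fails to be consistent on a subset of $\mathcal O$ of positive Lebesgue measure.*

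**Proof.** For (a), note that $U_N(p_j)=-\sum_{t>N}u_tp_j^{-t}=O_P(|p_j|^{-N})$. Apply Lemma 6 and Proposition 1 with $f_N=U_N$.

For (b), we construct the family, describe its data laws, and show that different poles can produce the same data.

*The family.* The filter $M=SH/\Pi=F_sF_a^*K_dH/\chi$ is monic, stable and inversely stable. Let $S_\theta$ and $\Pi_\theta$ belong to $G_\theta$, and define
$$
H_\theta=M\Pi_\theta/S_\theta,\qquad \lambda_\theta=J^\star\big/\textstyle\prod_j|\theta_j|^2.
$$
For small $\mathcal O$, the controller stabilizes $G_\theta$, we have $K(\theta_j)\neq0$, and $H_\theta$ is monic, stable and inversely stable.

The infinite data record is equivalent to $(r,x)$, where $x=M^{-1}y/\sqrt{J^\star}$. By (2),
$$
x=h_\theta+V_\theta w,\qquad h_\theta=\frac{G_\theta S_\theta}{\sqrt{J^\star}M}\,r,\qquad V_\theta=\frac{\Pi_\theta}{\prod_j|\theta_j|},
$$
with $w$ standard Gaussian white noise. Almost surely $r\in\ell_2$, and so $h_\theta\in\ell_2$.

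*The law of $x$ given $r$.* The filter $V_\theta$ is an isometry of $\ell_2$. Its range $\mathcal H_\theta$ consists of the sequences whose transforms vanish at all $\theta_j$. The covariance of $V_\theta w$ is therefore the orthogonal projection onto $\mathcal H_\theta$. Thus $V_\theta w$ is distributed as white noise conditioned on its transform vanishing at the $\theta_j$. The complex version of this fact is used in [11].

Since $G_\theta S_\theta=1/K$ at $\theta_j$, the transform of $h_\theta$ equals $c(\theta_j)$ there, where
$$
c(z)=\frac{R(z)}{\sqrt{J^\star}K(z)M(z)}
$$
does not depend on $\theta$. By the Cameron–Martin theorem, removing the component of $h_\theta$ in $\mathcal H_\theta$ gives an equivalent law, that is, one with the same null sets. Hence the law of $x$ is equivalent to that of white noise conditioned on
$$
X(\theta_j)=c(\theta_j),\qquad j=1,\dots,m. \tag{12}
$$

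Write $x=(a,b)$, where $a$ holds the first $m$ samples. Equations (12) form a Vandermonde system for $a$. Its unique solution $a=\alpha_{r,b}(\theta)$ is real and smooth in $\theta$. Under the conditioning, $b$ has a density proportional to $\exp(-\|\alpha_{r,b}(\theta)\|^2/2)$ with respect to white noise. This density is positive. The law of $x$ given $r$ is thus equivalent to the law of $(\alpha_{r,b}(\theta),b)$, with $b$ standard white noise.

*A consequence of consistency.* Suppose that an estimator is consistent for almost every $\theta$, and draw $\theta$ uniformly from $\mathcal O$. A subsequence of the estimators then converges almost surely. Hence there is a measurable function $\tau$ with $\tau(r,x)=\theta$ almost surely.

By the equivalence above and Fubini's theorem, for almost every $(r,b)$,
$$
\tau\big(r,(\alpha_{r,b}(\theta),b)\big)=\theta\qquad\text{for almost every }\theta.
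$$
So $\alpha_{r,b}$ is injective outside a null set. Fix $r\in\ell_2$ for which this holds for almost every $b$.

*The contradiction.* Choose two points of $\mathcal O$ whose $2m$ coordinates are distinct. Hermite interpolation gives a finitely supported real sequence $x^0$ such that $X^0-c$ has simple zeros at all these coordinates.

For standard white noise $x$, any $\nu>1$ and any $\epsilon>0$, the event $\sum_t|x_t-x_t^0|\nu^{-t}<\epsilon$ has positive probability. Indeed, a remote tail is small with probability at least $1/2$, and it is independent of the finitely many remaining terms.

Take $\nu$ close to one and $\epsilon$ small. On this event, Rouché's theorem gives one simple zero of $X-c$ near each of the $2m$ coordinates. These zeros retain conjugate symmetry, so real ones stay real. Thus (12) has two distinct solutions $\theta',\theta''\in\mathcal O$. Since the event has positive probability, it contains a point $(a,b)$ for which $\alpha_{r,b}$ is injective outside a null set.

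Differentiating (12) gives
$$
\sum_{t=1}^m\theta_j^{-t}\,da_t=-(X-c)'(\theta_j)\,d\theta_j.
$$
The zeros are simple, so $\alpha_{r,b}$ maps disjoint neighborhoods of $\theta'$ and $\theta''$ diffeomorphically onto a common neighborhood of $a$. This contradicts injectivity outside a null set. ∎

The infinite-record laws of the systems in (b) are mutually singular. Indeed, $U$ vanishes at the true poles, and it almost surely does not vanish at any other prescribed point nearby. Any two candidates can therefore be distinguished, but a continuum of candidates cannot, because the random zeros of $U$ imitate poles. The reference is needed only to select the right zeros, which is why its energy may diverge arbitrarily slowly.

### 4.2 Disturbances at the Plant Input

For $\sigma>0$, the total noise $He+\sigma Gd$ contains the unstable poles. Thus $\sigma$ measures how strongly they are shared. Define
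$$
\rho_{N,j}=\max\big\{|p_j|^{-N},\ \min(\sigma_N,N^{-1/2})\big\}.
$$

**Theorem 8.** *Consider (11) under the assumptions of Section 2, with $K$ stable, $\gamma_t\equiv\lambda_r>0$, and a known sequence $\sigma=\sigma_N\in[0,1]$.*

*(a) The estimator equal to $\check p_j$ if $\sigma_N\le N^{-1/2}$, and to $\tilde p_j$ otherwise, has error $O_P(\rho_{N,j})$.*

*(b) There is $c>0$ such that the following holds for all large $N$. Let $G'$ be obtained from $G$ by shifting $p_j$, together with its conjugate, by the real amount $2c\rho_{N,j}$. Under $G$ or under $G'$, any estimator of this pole has error at least $c\rho_{N,j}$ with probability at least $3/8$.*

**Proof.** (a) The plant input is $u+\sigma d=S(r+\sigma d)-KSHe$, and its transform vanishes at $p_j$. Therefore $U_N(p_j)=O_P(|p_j|^{-N}+\sigma_N)$. Along those $N$ with $\sigma_N\le N^{-1/2}$, the polynomial $U_N$ converges locally uniformly to the input transform of the undisturbed loop, so Proposition 1 applies. For the other $N$, use Lemma 6.

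(b) Put $h=2c\rho_{N,j}$. Let the standard Gaussian vector $\zeta$ collect the normalized values of $(r,e,d)$ up to time $N$. Drive the loop containing $G'$ with $\zeta$. Its plant input is $F_a'v$, where $v$ has variance bounded uniformly in $t$, $\sigma$ and small $h$. Put $w=(F_a-F_a')v$, so that $\mathbb Ew_t^2\le Ch^2$.

Take any sequence $g$, with $g=0$ if $\sigma=0$. The loop containing $G$ produces exactly the same data if $r$ is unchanged and
$$
\sigma d\ \mapsto\ \sigma d+g,\qquad e\ \mapsto\ e+\frac{L}{HF_sF_a}(w-g). \tag{13}
$$
This follows by substitution in (11), since $(G'-G)F_a'v=Gw$. If $g$ is linear in $\zeta$, then (13) has the form $\zeta\mapsto\zeta+\Xi\zeta$, with $\|\Xi\|_F^2=\mathbb E\|\Xi\zeta\|^2$. We use two choices of $g$.

First, take $g=0$. The filter $(F_a-F_a')/F_a$ has only the poles $p_j$ and $\bar p_j$, and its impulse response is $O(h|p_j|^k)$. Hence $\|\Xi\|_F\le Ch|p_j|^N$.

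Second, for $\sigma>0$, set $w_t=0$ for $t>N$, which does not affect the data. Choose $g$ supported on $1\le t\le m$ so that the transform of $w-g$ vanishes at every $p_k$. Then $\mathbb E\|g\|^2\le Ch^2$. That transform is a polynomial in $z^{-1}$ divisible by $F_a$, so Parseval's identity gives $\|F_a^{-1}(w-g)\|_2\le C\|w-g\|_2$. Hence $\|\Xi\|_F^2\le Ch^2(N+\sigma^{-2})$.

The better choice satisfies $\|\Xi\|_F\le Ch/\rho_{N,j}=2Cc$. The two data laws are images, under one map, of $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$, where $\Sigma=(I+\Xi)(I+\Xi)^T$. For small $c$, their Kullback–Leibler divergence is at most
$$
\tfrac12\big[\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big]\le\tfrac12\|\Sigma-I\|_F^2\le C'c^2.
$$
By Pinsker's inequality, we can choose $c$ so that their total variation distance is at most $1/4$. No estimate is within less than $h/2$ of both poles. The two error probabilities therefore sum to at least $3/4$. ∎

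The lower bound modifies only $d_1,\dots,d_m$. The same proof therefore gives Theorem 8 when the disturbance stops after time $m$, which models an uncertain initial state.

## 5 Examples

The following values are computed from the limit theorems, not from simulations.

### 5.1 A First-Order Plant

Let $G=q^{-1}/(1-pq^{-1})$ with $p>1$, $H=1$ and $K=p$. Then $u_t=v_t-pv_{t-1}$, where $v=r-pe$ is white for constant reference variance. Hence
$$
U_N(p)=v_Np^{-N},\qquad U'(p)=V(p)/p.
$$
By Proposition 1, the simple estimator $\check p$ has a Cauchy limit with scale $p\sqrt{p^2-1}$, whatever the signal-to-noise ratio.

By (10), the corrected ARX root has scale $(p^2-1)/\sqrt{1+\lambda_r/(p^2\lambda_e)}$. For $p=2$ and $\lambda_r=\lambda_e$, the two scales are $3.46$ and $2.68$. As $\lambda_r/\lambda_e$ grows, the second tends to zero. The input transform thus supplies the rate, and the ARX terms in (7) supply the optimal constant.

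### 5.2 A Pair of Complex Poles

The system studied in [2] is
$$
G=\frac{q^{-1}-1.7q^{-2}}{1-2q^{-1}+2q^{-2}},\qquad H=\frac{1+0.2q^{-1}}{1-0.9q^{-1}},\qquad K=\lambda_r=\lambda_e=1.
$$
Its unstable poles are $1\pm i$. Here $P_{11}=1$ and $|P_{12}|^2=1/5$, so $\mathbb E|Z_1|^2=5/4$. Also, $\mathbb E|\xi_1|^2=1+1.01/2.44\approx1.41$.

If the loop starts at rest, then $2^{N/2}|\hat p_1-p_1|$ converges in distribution to $|Z_1/\xi_1|$. Asymptotically, every two additional samples halve the error. With an input disturbance of size $\sigma$, Theorem 8 shows that this improvement stops at order $\sigma$. The optimal error then stays at that order until $N$ is of order $\sigma^{-2}$.

## 6 Discussion

In the loops considered here, which start at rest, the unshared unstable poles are determined far more precisely than the roots of $\hat A$ suggest. The missing information is in the residuals, and (5) recovers it optimally. There is no conflict with the usual efficiency theory, which assumes a stable predictor that forgets its initial condition.

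The all-pass gain found in [2] acquires a second meaning. The product of the $m$ optimal error scales is
$$
\prod_j|p_j|^{-N}=(J^\star/\lambda_e)^{-N/2}.
$$
The factor by which the ARX cost overstates the noise variance therefore also fixes how fast the volume of uncertainty about the poles contracts.

The exponential rate requires the initial state and the plant input to be known with matching precision. Theorem 8 quantifies this requirement: a fixed disturbance level eventually restores the rate $N^{-1/2}$. Our results are asymptotic and concern simple poles in scalar linear Gaussian loops. In Section 4 we determined the optimal rates but not the optimal constants.
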